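# A fixed-alternative Chernoff–Savage theorem for multivariate independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known Chernoff–Savage results for multivariate independence concern infinitesimal dependence, and one regular pair of marginal densities at a time. We prove a version that is non-local and uniform. Two independent random vectors with arbitrary densities are mixed linearly, as in Konijn's model. We determine the exact minimax trade-off between the two error exponents for testing independence against such mixtures. It is the trade-off that Wilks' test achieves when all distributions are known to be Gaussian. A single affine-invariant test, valid at every sample size, attains it for every mixing matrix, without moment, smoothness or symmetry assumptions. The proof rests on a sharp Brascamp–Lieb inequality for contingency tables of bounded size, which we derive using Freiman's theorem.

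## 1. Introduction

### 1.1. Testing independence against linear mixtures

Tests of independence between random vectors $U\in\mathbb R^p$ and $V\in\mathbb R^q$ are customarily compared under the generalized Konijn [14] model
$$U=X+M_1Y,\qquad V=M_2X+Y, \tag{1.1}$$
where $X$ and $Y$ are independent. The benchmark is the Gaussian likelihood ratio test of Wilks [25]. The basic question is how many observations it costs to give up the Gaussian assumption.

Hallin and Paindaveine [11] answered it locally, in the manner of Chernoff and Savage [6]. For spherical $X$ and $Y$, and $M_1=M_2'$ of order $n^{-1/2}$, the normal-score test of [22] is never less efficient than Wilks' test. Deb, Bhattacharya and Sen [7] and Shi, Drton, Hallin and Han [19] obtained results of the same type for ranks based on measure transportation, again over structured families of marginals.

All of these results concern Pitman efficiency. The dependence vanishes as $n\to\infty$, while the densities are smooth and held fixed. They do not say how many observations are needed to detect a given mixture whatever the densities. Normal scores do not solve that problem (see Section 5).

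### 1.2. From local to global Chernoff–Savage results

We show that, to first order, giving up the Gaussian assumption costs nothing at fixed alternatives either. Let $\lambda_1,\dots,\lambda_d$ be the non-zero eigenvalues of $M_1M_2$, counted with multiplicity. Put $\psi:=\log\cosh$, and define $\theta_j\ge0$ and $e_M$ by
$$\cosh\theta_j=\frac{1+|\lambda_j|}{|1-\lambda_j|},\qquad e_M(r):=\min\Big\{\sum_{j}\psi(\theta_j-s_j):\ \sum_j\psi(s_j)\le r\Big\}. \tag{1.2}$$
Our main result, Proposition 1, states that at level $e^{-nr+o(n)}$ the best worst-case type II error is $e^{-ne_M(r)+o(n)}$. This holds both when the worst case is taken over Gaussian densities and when it is taken over *all* densities. The nonparametric and Gaussian minimax sample sizes are therefore equivalent in the Bahadur, Chernoff and Hodges–Lehmann regimes, and in all regimes between them.

The proof starts from the observation that the Hellinger integral between a mixture (1.1) and a product distribution is a Brascamp–Lieb functional. Such functionals are maximized by Gaussians [17]; see [5] for their entropic form. This identifies the least favourable densities, but gives no uniform guarantee. Strong dependence can hide at scales that $n$ observations do not resolve, which is why uniform results on independence testing normally require smoothness [4].

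Most of our work consists in showing that linear mixtures cannot hide in this way. By Proposition 2, the Gaussian amount of dependence is visible, up to $\varepsilon$, in a contingency table whose size does not depend on the densities.

Several ingredients are borrowed. Optimal exponents against a *single* alternative go back to Hoeffding [13] and Tusnády [23]. For independence, see Lapidoth and Pfister [15] on finite alphabets, and [10, 18] on rank tests. Mutual information statistics over partitions appear in [9, 12]. The idea of using Freiman's theory to carry a sharp continuous inequality over to discrete data is due to Tao [20]; see also [8]. In those two papers the discrete group is given. Here a lattice must be extracted from four unknown densities, whose scale and shape may vary arbitrarily from place to place.

### 1.3. Outline of the paper

Section 2 describes the model and the tests. Section 3 contains the main result, and Section 4 proves the inequality on which it depends. Section 5 compares the tests at individual alternatives. Section 6 concludes.

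## 2. Tests for multivariate independence

### 2.1. Konijn alternatives

Fix $M=(M_1,M_2)$ with $I-M_1M_2$ invertible. Let $\mathcal K(M)$ be the set of laws of $(U,V)$ in (1.1), where $X$ and $Y$ are independent with arbitrary Lebesgue densities. Let $\mathcal K_{\mathcal N}(M)$ be the set of its Gaussian members.

For a law $R$ with marginals $R_1,R_2$, write $\mathcal I(R):=\mathrm{KL}(R\|R_1\otimes R_2)$. The type II error of a test $\phi$ based on $n$ i.i.d. observations from $P$ is denoted by $\beta_n(\phi,P)$. Throughout, the levels satisfy
$$\alpha_n\le 1/2,\qquad n^{-1}\log(1/\alpha_n)\to r\in[0,\infty).$$

Put $I_M:=\sum_j\psi(\theta_j)$. The function $e_M$ is convex and continuous. It decreases strictly from $I_M$ to $0$ on $[0,I_M]$, and vanishes afterwards. For $0<a<1$, let
$$\gamma_M(a):=\exp\Big(-\sum_j\min_s\{a\psi(\theta_j-s)+(1-a)\psi(s)\}\Big).$$
Lagrange duality in (1.2) gives
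$$e_M(r)=\sup_{0<a<1}\frac{-\log\gamma_M(a)-(1-a)r}{a}. \tag{2.1}$$

### 2.2. Wilks' test and a nonparametric counterpart

Let $\mathbf S$ be the sample covariance matrix. Wilks' test $\phi_{\mathcal N}$ rejects when
$$T_{\mathcal N}:=-\tfrac12\log\frac{|\mathbf S|}{|\mathbf S_{11}||\mathbf S_{22}|}=\mathcal I(\mathcal N(0,\mathbf S))$$
exceeds its exact Gaussian critical value.

A *$k$-partition* of a Euclidean space is a partition generated by at most $k$ closed half-spaces. In $\mathbb R^p$ it has at most $(k+1)^p$ cells. Choose $k_n\to\infty$ with $k_n^{p+q}\log n=o(n)$, and let
$$T_*:=\max_{\mathcal C,\mathcal D}\ \mathcal I(\text{empirical table on }\mathcal C\times\mathcal D),$$
where $\mathcal C$ and $\mathcal D$ range over the $k_n$-partitions of $\mathbb R^p$ and $\mathbb R^q$. The test $\phi_*$ rejects when $T_*>t_n$, where
$$t_n:=\frac{\log(1/\alpha_n)+\{(p+q+2)k_n+3(k_n+1)^{p+q}\}\log(n+1)}{n}\longrightarrow r.$$
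It is block-affine invariant and does not involve $M$. For $p=q=1$ it is a rank test.

The test has level $\alpha_n$ under every product distribution. Indeed, given the two marginal samples, all $n!$ pairings are then equally likely. For fixed $\mathcal C,\mathcal D$, the usual entropy bounds on multinomial coefficients show that a table $R$ has probability at most $(n+1)^{|\mathcal C|+|\mathcal D|}e^{-n\mathcal I(R)}$. There are at most $(n+1)^{|\mathcal C||\mathcal D|}$ tables. By Sauer's lemma, the partitions split the two samples in at most $(n+1)^{(p+q+2)k_n}$ ways. A union bound gives the claim.

## 3. A Chernoff–Savage result for fixed alternatives

**Proposition 1.** *For all $p,q\ge1$, all $M$ and all $r\ge0$,*
$$\lim_{n\to\infty}-\frac1n\log\sup_{P\in\mathcal K(M)}\beta_n(\phi_*,P)\;=\;e_M(r)\;=\;\lim_{n\to\infty}-\frac1n\log\sup_{P\in\mathcal K_{\mathcal N}(M)}\beta_n(\phi_{\mathcal N},P).$$
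*Moreover, every sequence of tests $\phi$ with level $\alpha_n$ under Gaussian product distributions, even one depending on $M$, satisfies*
$$\limsup_{n\to\infty}-\frac1n\log\sup_{P\in\mathcal K_{\mathcal N}(M)}\beta_n(\phi,P)\le e_M(r). \tag{3.1}$$

Let $n_*(\alpha,\beta)$ be the least $n$ at which $\phi_*$, run at level $\alpha$, has type II error at most $\beta$ throughout $\mathcal K(M)$. Let $n_{\mathcal N}(\alpha,\beta)$ be the least $n$ at which *some* test meets these two requirements for Gaussian distributions only.

**Corollary 1.** *Suppose that $I_M>0$, that is, $M_1M_2$ has an eigenvalue outside $(-\infty,0]$. Then $n_*(\alpha,\beta)/n_{\mathcal N}(\alpha,\beta)\to1$ as $\min(\alpha,\beta)\to0$ with $\alpha,\beta\le1/2$.*

For instance, take $M_2=M_1'$ with operator norm less than one. The solution of $e_M(r)=r$ is $\sum_j\psi(\theta_j/2)$, and we obtain
$$n_*(\alpha,\alpha)\sim n_{\mathcal N}(\alpha,\alpha)\sim\frac{2\log\alpha}{\log\det(I-M_1M_1')}.$$

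The proof requires three lemmas. The first reduces the model and supplies the least favourable distributions.

**Lemma 1.** *(i) If $d\ge1$, there are linear surjections of $\mathbb R^p$ and $\mathbb R^q$ onto $\mathbb R^d$ that turn (1.1) into*
$$U=X+Y,\qquad V=NX+Y, \tag{3.2}$$
*where $N$ has eigenvalues $\lambda_1,\dots,\lambda_d$. In particular, $N$ and $I-N$ are invertible.*

*(ii) The set $\mathcal K_{\mathcal N}(M)$ contains laws whose canonical correlations are arbitrarily close to $\tanh\theta_1,\dots,\tanh\theta_d,0,\dots,0$.*

*Proof.* Write $\mathbb R^p=\mathcal V_1\oplus\mathcal W_1$, where the summands are the image and kernel of a high power of $M_1M_2$. Define $\mathbb R^q=\mathcal V_2\oplus\mathcal W_2$ from $M_2M_1$ in the same way. The maps $M_1,M_2$ respect these decompositions and are isomorphisms between $\mathcal V_1$ and $\mathcal V_2$. If $\pi_i$ is the projection onto $\mathcal V_i$ along $\mathcal W_i$, then $\pi_1$ and $M_1\pi_2$ give (i), with $N=M_1M_2|_{\mathcal V_1}$.

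On $\mathcal W_1\oplus\mathcal W_2$, the map $(x,y)\mapsto(M_1y,M_2x)$ is nilpotent, and the kernels of its powers split along the two summands. It is thus strictly triangular in a basis drawn from $\mathcal W_1\cup\mathcal W_2$. Rescaling that basis makes it arbitrarily small.

On $\mathcal V_1\oplus\mathcal V_2$, the real Jordan form of $N$ provides bases in which $(M_1,M_2)$ is arbitrarily close to a direct sum of pairs of two kinds:

- $(\delta,-\delta)$ with $\delta^2=-\lambda$, for a negative eigenvalue $\lambda$;
- $(\delta,\delta)$ with $\delta^2=\lambda$, acting on $\mathbb R$ for a positive eigenvalue, and on $\mathbb C=\mathbb R^2$ for a pair of non-real conjugate eigenvalues.

Take $X$ and $Y$ standard normal in these bases. The two kinds give canonical correlations $0$ and $2|\mathrm{Re}\,\delta|/(1+|\delta|^2)$, respectively. In both cases this equals $\tanh\theta$. $\square$

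We shall use the geometric Brascamp–Lieb inequality of Ball and Barthe ([1, 2]; see [3, Proposition 2.8]). If linear maps $B_i$ and numbers $c_i>0$ satisfy $B_iB_i'=I$ and $\sum_ic_i|B_iw|^2=|w|^2$, then, for all probability densities $f_i$,
$$\int\prod_if_i(B_iw)^{c_i}\,dw\le1. \tag{3.3}$$

**Lemma 2.** *If $P\in\mathcal K(M)$ and $Q$ is an absolutely continuous product distribution, then $\int dP^a\,dQ^{1-a}\le\gamma_M(a)$.*

*Proof.* For $d=0$ this is Hölder's inequality. Otherwise, since taking images increases the integral, it suffices to treat (3.2).

Put $N$ in real block lower triangular form, each diagonal block being multiplication by an eigenvalue $\lambda$ on $\mathbb R$ or $\mathbb C$. Condition on the blocks preceding a given block. Under $P$, that block then follows a translate of (3.2) with $N=\lambda$. Under $Q$, it has a product distribution. Integrating out the blocks from last to first, we are left with a single block, of real dimension $\kappa\in\{1,2\}$.

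If $\lambda<0$, then $\theta=0$ and Hölder's inequality applies. Otherwise, let $\delta^2=\lambda$ with $\mathrm{Re}\,\delta>0$, so that $e^\theta=|1+\delta|/|1-\delta|$. Dividing $y$ and $v$ by $\delta$ gives $u=x+\delta y$ and $v=\delta x+y$.

Let $s$ minimize $a\psi(\theta-s)+(1-a)\psi(s)$, and put $t:=s-\theta$. Then
$$a\tanh t+(1-a)\tanh s=0. \tag{3.4}$$
Define coordinates $w=(w_+,w_-)$ by $x\pm y=e^{\pm t/2}w_\pm$, and put $\zeta_\pm:=(1\pm\delta)/|1\pm\delta|$. Since $u\pm v=(1\pm\delta)(x\pm y)$, the variables $x,y,u,v$ are constant multiples of
$$B_{1,2}w:=\frac{e^{t/2}w_+\pm e^{-t/2}w_-}{\sqrt{2\cosh t}},\qquad B_{3,4}w:=\frac{e^{s/2}\zeta_+w_+\pm e^{-s/2}\zeta_-w_-}{\sqrt{2\cosh s}}.$$
We have $B_iB_i'=I$ and
$$|B_1w|^2+|B_2w|^2=|w|^2+(|w_+|^2-|w_-|^2)\tanh t,$$
with the same identity for $B_3,B_4$ and $s$. By (3.4), inequality (3.3) applies with weights $(a,a,1-a,1-a)$.

In the coordinates $w$, the densities of $P$ and $Q$ have the forms $f_1(B_1w)f_2(B_2w)/\cosh^\kappa t$ and $f_3(B_3w)f_4(B_4w)/\cosh^\kappa s$. The integral is therefore at most $\exp(-\kappa\{a\psi(t)+(1-a)\psi(s)\})$, as required. $\square$

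Jensen's inequality gives, for any laws $R$ and $P$ on a product space,
$$a\,\mathrm{KL}(R\|P)+(1-a)\mathcal I(R)\ge-\log\int dP^a\,d(R_1\otimes R_2)^{1-a}. \tag{3.5}$$
Together with Lemma 2 and (2.1), this yields
$$\mathrm{KL}(R\|P)\ge e_M(\mathcal I(R))\qquad\text{for }P\in\mathcal K(M). \tag{3.6}$$

The third lemma is the standard change-of-measure bound.

**Lemma 3.** *Let $\phi$ have level $\alpha_n$ under $R_1\otimes R_2$. If $\mathcal I(R)<r$, its power under $R$ tends to zero. If $\mathcal I(R)<r$ or $\mathcal I(R)=0$, then $\beta_n(\phi,P)\ge e^{-n\mathrm{KL}(R\|P)-o(n)}$ for every $P$.*

*Proof.* For $[0,1]$-valued statistics $\chi$ and $\varepsilon>0$, the law of large numbers gives
$$\mathrm E_R\chi\le e^{n(\mathrm{KL}(R\|R')+\varepsilon)}\mathrm E_{R'}\chi+o(1)$$
whenever the divergence is finite. Taking $(R',\chi)=(R_1\otimes R_2,\phi)$ proves the first claim. Under either hypothesis of the second claim, $\liminf\mathrm E_R(1-\phi)\ge1/2$. Now take $(R',\chi)=(P,1-\phi)$. $\square$

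The essential step is the following strengthening of Lemma 2, proved in Section 4.

**Proposition 2.** *For all $M$, $a\in(0,1)$ and $\varepsilon>0$, there is an integer $k$ with the following property. For every $P\in\mathcal K(M)$, there are $k$-partitions $\mathcal C$ of $\mathbb R^p$ and $\mathcal D$ of $\mathbb R^q$ such that*
$$\sum_{C\in\mathcal C,\,D\in\mathcal D}P(C\times D)^a\,\{Q_1(C)Q_2(D)\}^{1-a}\le\gamma_M(a)+\varepsilon$$
*for all probability measures $Q_1,Q_2$.*

*Proof of Proposition 1.* Fix $a$ and $\varepsilon$, take $k$ from Proposition 2, and let $n$ be so large that $k_n\ge k$. Given $P\in\mathcal K(M)$, let $\bar P$ be its table on the partitions provided by that proposition.

If $\phi_*$ accepts, the empirical table $R$ on these partitions has $\mathcal I(R)\le t_n$. Each table $R$ has probability at most $e^{-n\mathrm{KL}(R\|\bar P)}$. Applying (3.5) to tables, we obtain
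$$\beta_n(\phi_*,P)\le(n+1)^{4^k}\exp\Big(-n\,\frac{-\log(\gamma_M(a)+\varepsilon)-(1-a)t_n}{a}\Big).$$
The right-hand side does not depend on $P$. By (2.1), the worst-case exponent of $\phi_*$ is at least $e_M(r)$.

Next, consider Gaussian data with covariance $\Sigma$. The variable $J:=\mathrm{KL}(\mathcal N(0,\mathbf S)\|\mathcal N(0,\Sigma))$ has a law free of $\Sigma$. It is the Cramér rate function of $\mathbf S$, evaluated at $\mathbf S$, so $\Pr(J\ge t)\le e^{-nt+o(n)}$. Under independence, $T_{\mathcal N}\le J$. The critical values of $\phi_{\mathcal N}$ are therefore eventually below $r+\varepsilon$. Under $\mathcal K_{\mathcal N}(M)$, acceptance then forces $J\ge e_M(r+\varepsilon)$, by (3.6). Hence the worst-case Gaussian exponent of $\phi_{\mathcal N}$ is also at least $e_M(r)$.

It remains to prove (3.1), which supplies both matching upper bounds. A bivariate normal law with unit variances and correlation $\tanh\theta$ has variances $e^{\pm\theta}/\cosh\theta$ along the two diagonals. Multiply these by $e^{\pm(s-\theta)}/\cosh(s-\theta)$. The new law has mutual information $\psi(s)$, and its divergence from the old one is $\psi(\theta-s)$.

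Let $P\in\mathcal K_{\mathcal N}(M)$ have canonical correlations $\tanh\theta_j'$, and do this in each canonical pair. We obtain a Gaussian $R$ with
$$\mathcal I(R)=\sum_j\psi(s_j),\qquad \mathrm{KL}(R\|P)=\sum_j\psi(\theta_j'-s_j).$$
By Lemma 3, the second sum bounds the left-hand side of (3.1) whenever the first is zero or less than $r$. Let $\theta'\to(\theta_1,\dots,\theta_d,0,\dots,0)$, as Lemma 1(ii) allows, and optimize over $s$. $\square$

*Proof of Corollary 1.* Define $n_0>0$ by requiring that $(\log(1/\alpha),\log(1/\beta))/n_0$ lie on the graph of $e_M$ over $[0,I_M]$. Then $n_0\to\infty$. Passing to a subsequence, assume that this point converges to $(r,e_M(r))$.

Since $e_M(r/(1+\varepsilon))>e_M(r)/(1+\varepsilon)$, Proposition 1 shows that $\lceil(1+\varepsilon)n_0\rceil$ observations eventually suffice for $\phi_*$. On the other hand, $\lfloor(1-\varepsilon)n_0\rfloor$ observations eventually do not suffice in the Gaussian model. For $r<I_M$, this follows from (3.1). For $r=I_M$, it follows from Lemma 1(ii) and the first claim of Lemma 3. Finally, $n_{\mathcal N}\le n_*$. $\square$

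## 4. A Brascamp–Lieb inequality for contingency tables

Proposition 2 is trivial for $d=0$. Since half-spaces pull back to half-spaces, Lemma 1(i) allows us to work in the model (3.2). On $\mathbb R^{2d}$ we use two systems of coordinates, related by
$$u=x+y,\quad v=Nx+y,\qquad x=\Gamma(u-v),\quad y=\Gamma(v-Nu), \tag{4.1}$$
where $\Gamma:=(I-N)^{-1}$.

In this section, $P$ makes $x,y$ independent with laws $\mu,\nu$, and $Q$ makes $u,v$ independent with laws $Q_1,Q_2$. All four laws are absolutely continuous. The four variables play symmetric roles. Up to invertible linear changes of each variable, exchanging $x$ and $y$ replaces $N$ by $N^{-1}$, while exchanging $(x,y)$ with $(u,-v)$ preserves $N$.

The *affinity* and the *overlap* of $P$ and $Q$ on a finite partition are
$$\sum_WP(W)^aQ(W)^{1-a}\qquad\text{and}\qquad\sum_W\min\{P(W),Q(W)\}.$$
Both decrease under refinement.

Lemma 5 below shows that a positive overlap forces part of $\mu$ to be spread over an arithmetic progression. Lemma 6 deduces that only histogram-like parts of the four laws contribute to the affinity, and applies Lemma 2 to those parts.

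### 4.1. Meshes

An *$\varepsilon$-mesh* for a law on $\mathbb R^d$ is a finite family of disjoint bounded open convex polytopes with two properties. Their total mass is at least $1-\varepsilon$, and the cells met by any one hyperplane have total mass at most $\varepsilon$.

**Lemma 4.** *Every absolutely continuous law on $\mathbb R^d$ has an $\varepsilon$-mesh with at most $k_0(\varepsilon)$ facets in all, where $k_0$ depends only on $\varepsilon$ and $d$. If $\mathcal A,\mathcal B$ are $\varepsilon$-meshes for $\mu,\nu$, then any hyperplane of $\mathbb R^{2d}$ meets cells $A\times B$ of total $\mu\otimes\nu$-mass at most $2\varepsilon$.*

*Proof.* The Yao–Yao theorem ([26]; see [16, Theorem 3 and Proposition 4]) applies to any finite measure vanishing on hyperplanes. It partitions $\mathbb R^d$ into $2^d$ simplicial cones of equal mass, such that every hyperplane misses the interior of at least one. Start from a cube of mass at least $1-\varepsilon$, and iterate $j$ times, where $(1-2^{-d})^j\le\varepsilon$.

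For the second claim, write the hyperplane as $\{f(x)=g(y)\}$ with $f,g$ affine. The case where $f$ or $g$ is constant is immediate. Otherwise, the hyperplane meets $A\times B$ only if the open intervals $f(A)$ and $g(B)$ intersect. Then $f(A)$ contains all points slightly to the right of $\inf g(B)$, or the same holds with the roles reversed. For fixed $B$, the cells $A$ of the first kind meet a common hyperplane, so they have mass at most $\varepsilon$. The other case is symmetric. $\square$

### 4.2. Overlap forces additive structure

**Lemma 5.** *For every $\eta>0$ there is $K=K(\eta,N)$, and for every $\varepsilon>0$ there is $k=k(\varepsilon,\eta,N)$, such that the following holds. Suppose that $P$ and $Q$ have overlap at least $\eta$ on every $k$-partition of $\mathbb R^{2d}$. Then, in suitable linear coordinates on $\mathbb R^d$, there are a measure $\mu'\le\mu$ of mass at least $1/K$ and a random vector*
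$$G=g_0+n_1g_1+\dots+n_\ell g_\ell,\qquad \ell\le K,\quad g_s\in\mathbb Z^d,$$
*with the $n_s$ independent and uniform on sets $\{0,\dots,L_s-1\}$, such that*

*(i) $\mu'(H+[-1,1]^d)\le\varepsilon$ for every hyperplane $H$;*

*(ii) $\mu'(i+[0,1)^d)\le K\Pr(G=i)$ for every $i\in\mathbb Z^d$.*

It is essential that $K$ does not depend on $\varepsilon$.

*Proof.* Constants $c$ depend only on $N$, and constants $K$ only on $N$ and $\eta$. Both may change from line to line.

*Step 1: nested cells.* Take meshes $\mathcal A_j,\mathcal B_j$ for $\mu,\nu$, with $0\le j\le d+2$, and meshes $\mathcal C_j,\mathcal D_j$ for $Q_1,Q_2$, with $0\le j\le d+1$. Arrange their products in levels
$$\mathcal A_0\times\mathcal B_0,\quad\mathcal C_0\times\mathcal D_0,\quad\mathcal A_1\times\mathcal B_1,\quad\dots,$$
where the products $\mathcal C_j\times\mathcal D_j$ are read in the coordinates $(u,v)$.

Remove the points that, at some level, lie in no cell, or lie in a cell meeting a facet hyperplane of the preceding level. Suppose that a level has accuracy $\varepsilon''$ and its predecessor has accuracy $\varepsilon'$. By Lemma 4, the set removed at that level has mass at most $2\varepsilon''(1+2k_0(\varepsilon'))$, under $P$ or $Q$ according to the type of the level. Choose the accuracies successively, all at most $\varepsilon$ and depending only on $(\varepsilon,\eta,d)$, so that the removed masses sum to at most $\eta/2$.

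Call the remaining points *good*. The cells containing a good point $(x,y)$ satisfy
$$A_{j+1}\times B_{j+1}\subset\{u\in C_j,\ v\in D_j\}\subset A_j\times B_j.$$
Here $A_j=A_j(x)$ depends only on $x$, and $B_j=B_j(y)$ only on $y$.

Moving $x$ by $\xi\in A_{j+1}-x$ moves $(u,v)$ by $(\xi,N\xi)$. The middle cell is a product, so the $(u,v)$-moves $(\xi,0)$ and $(0,N\xi)$ also stay in it. By (4.1), $y\pm\Gamma N\xi\in B_j$.

Likewise, for $\xi\in B_{j+1}-y$, the $(u,v)$-moves $(\xi,0)$ and $(0,\xi)$ stay in the middle cell. They give $x\pm\Gamma\xi\in A_j$ and $y+\Gamma\xi\in B_j$. Writing $A^\circ:=(A-A)/2$ and using convexity, we obtain
$$x+\Gamma B_{j+1}^\circ\subset A_j,\qquad\Gamma NA_{j+1}^\circ\subset B_j^\circ,\qquad\Gamma B_{j+1}^\circ\subset B_j^\circ. \tag{4.2}$$

*Step 2: candidate lattices.* For $B\in\mathcal B_d$, define the symmetric convex body
$$F(B):=\tfrac1d(\Gamma B^\circ+\dots+\Gamma^dB^\circ).$$
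By the Cayley–Hamilton theorem, $\Gamma,\dots,\Gamma^d$ span an algebra containing $\Gamma^{\pm1}$ and $N^{\pm1}$. Each of these four matrices therefore maps $F(B)$ into $cF(B)$.

Suppose that $(x,y_0)$ and $(x,y)$ are good, and put $F:=F(B_d(y_0))$. The third inclusion in (4.2), together with nestedness, gives $F\subset\Gamma B_1^\circ(y_0)$. The first two inclusions then give
$$x+F\subset A_0(x),\qquad A_{d+1}^\circ(x)\subset c_0F,\qquad B_{d+2}^\circ(y)\subset\Gamma^{-1}A_{d+1}^\circ(x)\subset c_0F, \tag{4.3}$$
where $c_0$ depends only on $N$.

For each $B\in\mathcal B_d$, John's theorem provides linear coordinates in which
$$[-1,1]^d\subset F(B)\subset[-c,c]^d.$$
In these coordinates, $N^{\pm1}$ have norm at most $c$. Call a cube $i+[0,1)^d$, $i\in\mathbb Z^d$, *listed for $B$* if it meets a cell $A\in\mathcal A_{d+1}\cup\mathcal B_{d+2}$ with $A^\circ\subset c_0F(B)$. Each such cell meets at most $c$ cubes.

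Consider the facet hyperplanes of all levels, together with those of all listed cubes, the latter taken both in $x$ and in $y$. The closed half-spaces they bound generate a $k$-partition $\mathcal P$, with $k$ bounded in terms of $(\varepsilon,\eta,N)$. This defines $k$.

*Step 3: choosing one lattice.* On a good cell $W\in\mathcal P$ with $P(W)>0$, put $h:=\min\{1,Q(W)/P(W)\}$. Elsewhere put $h:=0$. The measure $m:=hP$ has total mass $|m|\ge\eta/2$, and $m(W)\le Q(W)$ for all $W\in\mathcal P$.

We use the following observation twice.

(∗) *If $m=h\cdot(\mu\otimes\nu)$, with $0\le h\le1$ and $\mu,\nu$ of mass at most one, then $m\{(x,y):h(x,y_0)>0\}\ge|m|^2$ for some $y_0$.*

Indeed, put $\bar h(x):=\int h(x,y)\,d\nu(y)$. The left-hand side is at least $\int h(x,y_0)\bar h(x)\,d\mu(x)$. The integral of this quantity against $\nu(dy_0)$ is $\int\bar h^2d\mu\ge|m|^2$.

Take such a $y_0$, let $S:=\{x:h(x,y_0)>0\}$, and restrict $m$ to $S\times\mathbb R^d$. It retains mass at least $\eta^2/4$. From now on, use the coordinates attached to $B_d(y_0)$ for all four variables.

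If $x\in S\cap(H+[-1,1]^d)$, then $A_0(x)$ meets $H$, by (4.3). Thus $\mu|_S$ satisfies (i). Again by (4.3), $m$ is carried by products of listed cubes.

*Step 4: small sumsets.* Let $m(i,j)$ be the mass of the product of the cubes with corners $i,j$. Let $w_1(i)$ and $w_2(j)$ be the masses of these cubes under $\mu|_S$ and $\nu$. Put
$$w_3(l):=Q_1(l+[-c,c]^d),\qquad w_4(l):=Q_2(l+[-c,c]^d).$$
Evaluate $w_1,w_2,w_3,w_4$ at $i$, $j$, $i+j$, $\lfloor Ni\rfloor+j$, respectively. Since $m\le P$, and $m\le Q$ on unions of cells of $\mathcal P$, we have, for $c$ large enough,
$$m(i,j)\le\min\{w_1w_2,\ w_3w_4\}. \tag{4.4}$$

Each $w_b$ has sum at most $c$ over $\mathbb Z^d$. Moreover, one of the first two arguments together with one of the last two determines $(i,j)$ up to $c$ possibilities, because $N^{-1}$ is bounded. Hence the pairs for which
$$m(i,j)\le t\,w_bw_{b'}\quad\text{for some }b\in\{1,2\},\ b'\in\{3,4\}$$
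have total mass at most $ct$. Delete them, with $t=t(\eta,N)$ so small that half of the mass survives. On the surviving pairs, (4.4) gives
$$t\,w_3\le w_b\le w_3/t\qquad(b=1,2).$$

Apply (∗) to the surviving masses, with $w_1,w_2$ in place of $\mu,\nu$. This gives an index $j_0$. Let $\mathcal E$ be the set of surviving pairs $(i,j)$ for which $(i,j_0)$ also survives, and put $\Lambda:=1/w_2(j_0)$. Then $m(\mathcal E)\ge1/K$. On $\mathcal E$, all of $w_1(i)$, $w_2(j)$, $w_3(i+j)$ lie between $1/(K\Lambda)$ and $K/\Lambda$. Consequently,
$$|\mathcal E|\ge\Lambda^2/K,\quad\text{and each of }i,\ j,\ i+j\text{ takes at most }K\Lambda\text{ values on }\mathcal E. \tag{4.5}$$

The Balog–Szemerédi–Gowers theorem, Ruzsa's sumset inequalities and Freiman's theorem for torsion-free groups [21, Chapters 2 and 5] have the following standard consequence. Under (4.5), at least $\Lambda/K'$ of the values of $i$ lie in a progression
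$$\Big\{g_0+\sum_{s\le\ell}n_sg_s:0\le n_s<L_s\Big\},\qquad\ell\le K',\quad\prod_sL_s\le K'\Lambda,$$
where $K'$ depends only on $K$.

Let $\mu'$ be the restriction of $\mu|_S$ to the corresponding cubes. Its mass is at least $1/(KK')$. Each of these cubes has mass at most $K/\Lambda\le KK'\Pr(G=i)$, which proves (ii). $\square$

### 4.3. The sharp constant

**Lemma 6.** *For every $\varepsilon>0$ there is $k=k(\varepsilon,a,N)$ such that every pair $P,Q$ has affinity at most $\gamma_M(a)+\varepsilon$ on some $k$-partition of $\mathbb R^{2d}$.*

*Proof.* Otherwise there are pairs $P_n,Q_n$ whose affinity exceeds $\gamma_M(a)+\varepsilon$ on every $n$-partition. Fix a free ultrafilter. Limits are taken along it, and "for most $n$" means for a set of indices belonging to it.

*Step 1: a Lebesgue decomposition.* In a given Euclidean space, let $\mathfrak A$ be the Boolean algebra of sequences $B=(B_n)$ such that, for some $k$ independent of $n$, each $B_n$ is a union of cells of a $k$-partition. A sequence of measures $\mu_n$ with bounded masses defines a finitely additive measure
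$$[\mu](B):=\lim\mu_n(B_n).$$
Identify $[\mu]$ with a Radon measure on the Stone space of $\mathfrak A$, whose clopen sets are the elements of $\mathfrak A$. For such measures, Borel sets can be approximated in measure by clopen sets.

Call $(\sigma_n)$ a *histogram* if its masses are bounded and, for some fixed $k$, each $\sigma_n$ has a Lebesgue density that is constant on the cells of a $k$-partition. Histograms are closed under addition, and under multiplication by non-negative $\mathfrak A$-simple functions. Both $\mathfrak A$ and the class of histograms are invariant under linear changes of coordinates depending on $n$.

Now let $\mu_n$ be the law of $x$ under $P_n$. Choose an increasing sequence of histograms $\sigma$ along which the mass of the $[\sigma]$-absolutely continuous part of $[\mu]$ tends to its supremum. These parts increase to a measure $\mu^r$. By the Radon–Nikodym theorem, $\mu^r$ is a limit of histograms in total variation. By maximality, $\mu^s:=[\mu]-\mu^r$ is singular to every histogram, and hence to $\mu^r$.

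Given $\tau\in(0,1/2)$, choose $B\in\mathfrak A$ with $\mu^s(B)+\mu^r(B^c)\le\tau$. Then:

(a) $\|1_B[\mu]-[\sigma]\|\le2\tau$ for some histogram $\sigma$;

(b) a measure dominated both by $1_{B^c}[\mu]$ and by a histogram has mass at most $\tau$.

*Step 2: the complement of $B$ carries little overlap.* Fix $\eta>0$, take $K=K(\eta,N)$ from Lemma 5, and let $\tau<\eta/K$. We claim that $1_{\{x\notin B\}}[P]$ and $[Q]$ have overlap at most $2\eta$ on some finite partition in $\mathfrak A$.

Suppose not. Then $[\mu](B^c)>2\eta$. Moreover, for each $k$ and most $n$, the laws $\mu_n(\cdot\mid B_n^c)\otimes\nu_n$ and $Q_n$ have overlap at least $\eta$ on every $k$-partition. Indeed, a sequence of offending partitions would form a finite partition in $\mathfrak A$.

Lemma 5 therefore applies for most $n$, with accuracies $\varepsilon_n$ satisfying $\lim\varepsilon_n=0$. It gives $\mu_n'$ and $G_n$ with
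$$|[\mu']|\ge1/K,\qquad2\eta[\mu']\le1_{B^c}[\mu]. \tag{4.6}$$
If $W$ is a union of cells of a $k$-partition, properties (i) and (ii) give
$$\mu_n'(W)\le k\varepsilon_n+\mu_n'\{x:\lfloor x\rfloor\in W\}\le k\varepsilon_n+K\Pr(G_n\in W).$$

The rank $\ell$ is constant for most $n$. Call an index $s$ *long* if $\lim L_s=\infty$. The other lengths are constant for most $n$. Form $G_n^\sharp$ from $G_n$ by replacing each long $n_s$ with a uniform variable on $[0,L_s)$. Along any line, $W$ has at most $k$ boundary points, so each replacement changes the probability of $W$ by at most $k/L_s$. Hence
$$[\mu']\le K[\mathrm{law}(G^\sharp)]. \tag{4.7}$$

The long vectors $L_sg_s$ span $\mathbb R^d$ for most $n$. Otherwise $G_n^\sharp$ would be carried by boundedly many hyperplanes. Applying (4.7) to the complement of their union would contradict (4.6), since $\mu_n'$ is absolutely continuous.

Choose $d$ long vectors $L_sg_s$ with maximal absolute determinant $\Delta$. The long part of $G_n^\sharp$ has density at most $1/\Delta$. By Cramer's rule, it takes values in a parallelepiped of volume $(2\ell)^d\Delta$. The remaining part of $G_n^\sharp$ takes boundedly many values. Thus $\mathrm{law}(G^\sharp)$ is dominated by a histogram. Now (b), (4.6) and (4.7) give $2\eta/K\le\tau$, a contradiction. The claim follows.

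*Step 3: applying Lemma 2.* By symmetry, for $\tau$ small enough in terms of $\eta$, Steps 1 and 2 apply to each of $x,y,u,v$. They give sets $B^1,\dots,B^4$, histograms $\sigma^1,\dots,\sigma^4$, and four partitions. Put
$$\Omega:=\{x\in B^1,\ y\in B^2,\ u\in B^3,\ v\in B^4\}.$$
Let $\tilde P_n:=\sigma_n^1\otimes\sigma_n^2$ in the coordinates $(x,y)$, and $\tilde Q_n:=\sigma_n^3\otimes\sigma_n^4$ in the coordinates $(u,v)$.

Choose a sequence of $k$-partitions, with $k$ fixed, that refines the four partitions and the four sets defining $\Omega$, and on whose cells $\tilde P_n$ and $\tilde Q_n$ have constant densities. We bound the limiting affinity on these partitions.

The cells outside $\Omega$ have overlap at most $8\eta$. Split them according to which of $[P]$ and $[Q]$ is smaller. By Hölder's inequality, they contribute at most $(8\eta)^a+(8\eta)^{1-a}$.

The sections of a set $W\in\mathfrak A$ are generated by boundedly many half-spaces. Property (a) controls all of them uniformly in the limit, since one may select a nearly worst section for each $n$. Replacing one factor at a time, Fubini's theorem gives
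$$[P](W)\le[\tilde P](W)+6\tau\qquad\text{for }W\subset\Omega.$$
Hence $\sum([P](W)-[\tilde P](W))_+\le6\tau$, the sum being over the cells in $\Omega$. The same holds for $Q$. By Hölder's inequality and the subadditivity of $t^a$ and $t^{1-a}$, these cells contribute at most
$$\sum_W[\tilde P](W)^a[\tilde Q](W)^{1-a}+O(\tau^a+\tau^{1-a}).$$
The last sum equals $\lim\int d\tilde P_n^a\,d\tilde Q_n^{1-a}$. Each histogram has limiting mass at most $1+2\tau$, so Lemma 2 bounds it by $(1+2\tau)^2\gamma_M(a)$.

Taking first $\eta$ and then $\tau$ small, the limiting affinity is less than $\gamma_M(a)+\varepsilon$. This contradicts the choice of $P_n,Q_n$. $\square$

The partition in Lemma 6 depends on $Q$ and is not a product. The last step removes both defects.

*Proof of Proposition 2.* Take $k$ from Lemma 6, applied with $\varepsilon/2$. Let $P_1,P_2$ be the laws of $U,V$ under $P$, and take $\varepsilon'$-meshes for them. Complete each mesh to a partition by adding the complement of its union. The facets generate finer $2k_0(\varepsilon')$-partitions, so it suffices to bound the affinity on the completed meshes.

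All their cells have non-empty interior, so we may assume that $Q_1,Q_2$ are absolutely continuous. Let $\mathcal P$ be the $k$-partition that Lemma 6 gives for $P$ and $Q=Q_1\otimes Q_2$. For $t>0$, divide the cells $C\times D$ into three groups, and apply Hölder's inequality to each.

1. Cells for which $C$ or $D$ is an added complement, or $Q_1(C)>tP_1(C)$, or $Q_2(D)>tP_2(D)$. Their $P$-mass is at most $2\varepsilon'+2/t$. They contribute at most $(2\varepsilon'+2/t)^a$.
2. Other cells that meet one of the $k$ hyperplanes of $\mathcal P$. By Lemma 4, applied to $P_1\otimes P_2$, their $Q$-mass is at most $2kt^2\varepsilon'$. They contribute at most $(2kt^2\varepsilon')^{1-a}$.
3. The remaining cells. Each lies in a single cell of $\mathcal P$, so together they contribute at most $\gamma_M(a)+\varepsilon/2$.

Choose $t$ large and then $\varepsilon'$ small. Neither choice depends on $P$, $Q_1$ or $Q_2$. $\square$

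## 5. Non-admissibility of Wilks' test at fixed alternatives

The minimax property of $\phi_*$ involves no sacrifice at easier alternatives. Put
$$E_P(r):=\inf\{\mathrm{KL}(R\|P):\mathcal I(R)\le r\},$$
with the convention $E_P(0-):=E_P(0)$. Part (i) below adapts the arguments of [13, 15, 23].

**Proposition 3.** *Let $P\in\mathcal K(M)$.*

*(i) We have $\liminf-n^{-1}\log\beta_n(\phi_*,P)\ge E_P(r)\ge e_M(r)$. Any tests $\phi$ with level $\alpha_n$ under all product distributions satisfy $\limsup-n^{-1}\log\beta_n(\phi,P)\le E_P(r-)$.*

*(ii) If $p=q$, $M_2=M_1'$ is invertible and $0<r<I_M$, then $E_P(r)>e_M(r)$ unless $P$ is Gaussian.*

*(iii) If $X$ and $Y$ have multivariate Student distributions and $r>0$, the permutation version of Wilks' test has type II error exponent zero.*

Since $E_P$ is monotone, no valid test has a better exponent than $\phi_*$ at $P$, except possibly for countably many $r$. By (iii), the improvement over Wilks' permutation test can be strict.

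*Proof.* (i) The inequality $E_P\ge e_M$ is (3.6), and the upper bound is Lemma 3. For the first inequality, take increasing product partitions, defined by coordinate half-spaces, that generate the Borel sets. Let $E_l$ be the least divergence from $P$ of a table on the $l$th partition with mutual information at most $r+1/l$. Counting tables as in Section 3 shows that the exponent of $\phi_*$ is at least $E:=\sup_lE_l$.

Suppose that $E<\infty$. Spread each minimizing table within its cells in proportion to $P$. The resulting laws have divergence at most $E$ from $P$, so their $P$-densities are uniformly integrable. A subsequence therefore converges setwise to a law $R$ with $\mathrm{KL}(R\|P)\le E$. This law has mutual information at most $r$ on each of the partitions. Hence $\mathcal I(R)\le r$, and $E\ge E_P(r)$.

(ii) Suppose that $E_P(r)=e_M(r)$. The same compactness argument shows that $E_P(r)$ is attained at some $R$. Since $0<r<I_M$, the supremum in (2.1) is attained at some $a\in(0,1)$. By (3.5), equality then holds in Lemma 2, with $Q=R_1\otimes R_2$.

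Apply the singular value decomposition to $M_1$, and use the coordinates from the proof of Lemma 2 in each of the $p$ resulting pairs. This gives a case of equality in (3.3) on $\mathbb R^{2p}$. Valdimarsson [24] showed that equality forces Gaussian $f_i$, provided that no non-zero vector lies, for every $i$, in either $\ker B_i$ or $(\ker B_i)^\perp$. The proviso holds here because the four kernels are pairwise complementary. Thus $X$ and $Y$ are Gaussian.

(iii) Fix a large $b$. Consider the event that, for each $j\le p+q$, the $j$th observation is within distance one of $n^b$ times the $j$th basis vector, while all other observations have norm at most $n^{b-1}$. Its probability is at least a negative power of $n$.

On this event, $n^{1-2b}\mathbf S\to I$, so $T_{\mathcal N}\to0$. Any re-pairing that matches $U_1$ with $V_{p+1}$ makes one sample correlation tend to one, and so gives a larger statistic. The permutation $p$-value is therefore at least $1/n$, which eventually exceeds $\alpha_n$. $\square$

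Normal scores cannot replace $\phi_*$ in Proposition 1. Take $p=q=1$ and $M_1=M_2=\delta\in(0,1)$. Let $X$ and $Y$ be Bernoulli$(1/2)$ variables plus sufficiently small uniform noise. The data form four clusters, and the two middle clusters are ordered oppositely by $U$ and $V$. The limiting normal-score correlation is thus bounded in absolute value by some $\rho_0<1$ that does not depend on $\delta$.

Under independence, that correlation exceeds $(1+\rho_0)/2$ with probability at least $e^{-cn}$. To see this, consider the permutations preserving each of a large fixed number of blocks of consecutive ranks. For $r>c$, the classical van der Waerden test therefore has power tending to zero against this alternative. In contrast, $e_M(r)\to\infty$ as $\delta\to1$.

## 6. Final comments

At fixed Konijn alternatives, testing independence with unspecified densities is exactly as hard, on the exponential scale, as in the Gaussian model. The answer depends on the mixing only through the spectrum of $M_1M_2$. It is thus free of the dependence on scale noted in [11], and it requires no relation between $M_1$ and $M_2$.

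These results complement the Pitman results of [7, 11, 19] and do not imply them. We make no claim about the local power of $\phi_*$. The two kinds of guarantee can be combined, however. Run $\phi_*$ at level $\alpha_n/n$ and any other valid test at level $(1-1/n)\alpha_n$, and reject when either rejects. This keeps the exponents of the first test and the local power of the second.

Our proof of Proposition 2 uses compactness and gives no explicit bound on $k$. It therefore does not say at which sample sizes the asymptotics become accurate. An effective bound remains open, as does the extension to more than two random vectors.
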